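# The minimax cost of unknown covariance matrices in multivariate dynamic linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss in cumulative logarithmic score caused by not knowing the evolution and observation covariance matrices of an $r$-variate dynamic linear model. Either matrix may be singular. We require only that the eigenvalues of their sum, on the scale of the observations, lie in $[1/\beta,\beta]$ for a fixed $\beta\ge2$. For the locally constant model and all $n\ge 3r$, the minimax regret over $n$ observations is
$$\Big\{\tfrac14r(r+1)+\tfrac12\big\lfloor \tfrac13r(2r+1)\big\rfloor\Big\}\log(n/r)+\zeta\log\log(n/r)+O(r^2),$$
where $\zeta=1$ if $r\equiv2 \pmod 3$ and $\zeta=0$ otherwise. For $r\ge3$ the leading coefficient exceeds half the number of parameters. The formula holds for normal errors, for arbitrary uncorrelated errors, and for arbitrary data sequences. An explicit prior attains it in the first two cases, and the result extends to trends of higher order. For any two-step invertible model with observation matrix of rank $r$, and $\beta$ large enough, the coefficient of $\log n$ is within absolute constant factors of $r^2+r\rho^2$. Here $\rho$ is the distance in rank from the transition matrix of the observations to the scalar matrices. Thus for typical known dynamics the cost is cubic in $r$, although there are only $r(r+1)$ unknowns.

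## 1 Introduction

Forecasts from a dynamic linear model (DLM) depend on two covariance matrices, $V$ for the observations and $W$ for the evolution of the state. These are rarely known, and the conjugate analysis in West and Harrison (1989) applies only under strong restrictions. Wilkinson and Goldstein (1995) showed how both matrices can be revised without distributional assumptions, using quadratic functions of observables from which the state has been eliminated. Their aim was better forecasting, which they examined on sales data. This leaves a basic question. How close can any method come to the forecasts that would be made if $V$ and $W$ were known, and what prior beliefs achieve this?

For a regular model, the answer in terms of the logarithmic score is $\frac12\log n$ per parameter (Rissanen 1986, 1996; Clarke and Barron 1994). For multinomial data this remains true when the boundary of the parameter space is included (Xie and Barron 2000). Wei (1987) and Ploberger and Phillips (2003) showed that coefficients of trending regressors, which can be estimated unusually precisely, cost more. That mechanism underlies our results. Their analyses do not give a minimax value over a family in which the number of such coefficients varies.

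There is also a literature on competing with the Kalman filter under squared error when the dynamics are unknown. The polylogarithmic bound of Tsiamis and Pappas (2023) depends on the stability margin of the filter. Rashidinejad, Jiao and Russell (2020) remove this dependence, under further conditions, for diagonalisable filters with real eigenvalues. Recent upper bounds for related problems include Marsden and Hazan (2026) and Pai and Zheng (2026). We know of no earlier determination of the minimax regret for unknown $V$ and $W$ in a multivariate DLM when singular matrices are allowed.

In this paper we show that the parameter count gives the wrong answer. Throughout, the eigenvalues of $W+V$ are confined to a fixed interval $[1/\beta,\beta]$, with $\beta\ge2$. For the locally constant model and its higher order versions, Theorem 4 gives the minimax regret to within $O(r^2)$, uniformly in $r$ and $n\ge3r$. It also gives an optimal prior, whose guarantee uses only the second-order specification. Theorem 5 treats all two-step invertible models with observation matrix of rank $r$, and determines the coefficient of $\log n$ up to absolute constants once $\beta$ is large enough. This coefficient can exceed the parameter count by a factor of order $r$.

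We illustrate the results with the six-brand sales model of Wilkinson and Goldstein. We also show that inverse Wishart priors lose a power of $n$ in that model.

## 2 The dynamic linear model

### 2.1 The general model

Let $X_t$ be a vector of $r$ observations, with
$$X_t=F^{\rm T}\Theta_t+\nu_t,\qquad \Theta_t=G\Theta_{t-1}+\omega_t .$$
The matrices $F$ and $G$ are known. The error vectors have mean zero and constant variances, and are all uncorrelated with one another. Wilkinson and Goldstein call the model *two-step invertible* if $HF^{\rm T}=F^{\rm T}G$ for some $r\times r$ matrix $H$. The state can then be eliminated:
$$Y_t=X_t-HX_{t-1}=u_t+\nu_t-H\nu_{t-1},\qquad u_t=F^{\rm T}\omega_t. \tag{1}$$
We suppose that $F$ has rank $r$, so that ${\rm Var}(u_t)$ may be any non-negative definite matrix. From now on we write $W={\rm Var}(u_t)$ and $V={\rm Var}(\nu_t)$. If $F=I$, then $H=G$ and $W$ is the usual evolution variance.

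We take $Y=(Y_1,\ldots,Y_n)$ as the data, so that no beliefs about the initial state are needed. Given the past, a forecast of $Y_t$ is equivalent to one of $X_t$. Put $\theta=(W,V)$ and $\Sigma(\theta)={\rm Var}(Y)$. The map $\Sigma$ is linear, and we extend it to all pairs of symmetric matrices. The parameter set is
$$\mathcal K_\beta=\{(W,V):\ W\ge0,\ V\ge0,\ \beta^{-1}I\le W+V\le\beta I\},\qquad\beta\ge2,$$
where matrix inequalities refer to the non-negative definite ordering. We have $\Sigma(\theta)>0$ on $\mathcal K_\beta$, because $u_t+\nu_t$ is uncorrelated with the rest of $Y_t$ and with all earlier observables.

### 2.2 Example

The locally constant model has $F=G=H=I$. More generally, the *trend model of order* $k\ge1$ has $X_t=\mu_t+\nu_t$ and $\nabla^k\mu_t=u_t$, where $\nabla$ is the backward difference. Its state-free observables are
$$Y_t=\nabla^kX_t=u_t+\nabla^k\nu_t, \tag{2}$$
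and we define $\Sigma(\theta)$ and $\mathcal K_\beta$ as before. The case $k=1$ is the locally constant model, and $k=2$ is the integrated random walk. If $W$ has rank $s<r$, the series are driven by $s$ common trends.

### 2.3 Regret

Let $p_\theta$ be the $N(0,\Sigma(\theta))$ density. A Bayes linear forecaster who knows $\theta$ computes the adjusted expectation $m_t$ and adjusted variance $Q_t$ of $Y_t$ given the earlier observables. The cumulative score
$$\tfrac12\sum_{t=1}^n\big\{\log\det(2\pi Q_t)+(Y_t-m_t)^{\rm T}Q_t^{-1}(Y_t-m_t)\big\}$$
equals $-\log p_\theta(Y)$. It is a proper score for means and variances, whatever the distribution of $Y$ (Dawid and Sebastiani 1999).

A forecaster who does not know $\theta$ issues predictive densities, whose product is a density $q$ for $Y$. The *regret* is $\log\{p_\theta(Y)/q(Y)\}$. Define
$$\underline R_n=\inf_q\sup_{\theta\in\mathcal K_\beta}\int p_\theta\log\frac{p_\theta}q,\qquad 
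\overline R_n=\inf_q\sup_{\theta\in\mathcal K_\beta}\sup_Y\log\frac{p_\theta(Y)}{q(Y)} .$$
The first quantity assumes normal errors. The second assumes nothing about the data, and equals $\log\int\sup_\theta p_\theta$ (Shtarkov 1987). Between them lies the minimax expected regret over all distributions with mean zero and variance $\Sigma(\theta)$, $\theta\in\mathcal K_\beta$. It therefore suffices to bound $\underline R_n$ from below and $\overline R_n$ from above.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put $d=r(r+1)/2$. Volumes of sets of symmetric matrices refer to the $d$ entries on and above the diagonal. The map $Z\mapsto AZA^{\rm T}$ multiplies volume by $|\det A|^{r+1}$.

## 3 Bounding the regret

### 3.1 Lower bounds

We use three standard facts (Cover and Thomas 2006). For any prior on $\mathcal K_\beta$, with normal errors,
$$\underline R_n\ge \mathcal I(\theta;Y), \tag{3}$$
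where $\mathcal I$ denotes mutual information. If a random quantity $\xi$ has prior density $\pi$, and $g(\cdot\mid Y)$ is any conditional density with respect to the same measure, then
$$\mathcal I(\xi;Y)\ge {\rm E}\log\{g(\xi\mid Y)/\pi(\xi)\}. \tag{4}$$
If $\xi$ is a vector with differential entropy $h(\xi)$, whose components can be estimated from $Y$ with mean squared errors at most $\sigma_i^2$, then
$$\mathcal I(\xi;Y)\ge h(\xi)-\tfrac12\sum_i\log(2\pi e\sigma_i^2). \tag{5}$$

### 3.2 Upper bounds

Part (i) of the next lemma is a version of the resolvability bound (Barron 1998). Part (ii) uses the linearity of $\Sigma$ to cover every data sequence.

**Lemma 1.** *Let $\Pi$ be a probability measure on pairs $\theta'$ with $\Sigma(\theta')>0$, and let $\tau,\delta>0$. Suppose that for each $\theta\in\mathcal K_\beta$ there are a pair $\theta_0$ and a set $N$, with $\Pi(N)\ge\delta$, such that $\Sigma_0=\Sigma(\theta_0)$ satisfies*
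$$\Sigma_0\ge\Sigma(\theta),\qquad \log\det\Sigma_0-\log\det\Sigma(\theta)\le\tau,$$
*and such that, for all $\theta'\in N$, the matrix $\Xi=\Sigma_0^{-1/2}\Sigma(\theta'-\theta_0)\Sigma_0^{-1/2}$ satisfies*
$$\|\Xi\|\le\tfrac15,\qquad\|\Xi\|_F^2\le\tau .$$

*(i) The mixture $q=\int p_{\theta'}\,\Pi(d\theta')$ has expected regret at most $\log(1/\delta)+2\tau$ under every distribution with mean zero and variance $\Sigma(\theta)$, $\theta\in\mathcal K_\beta$.*

*(ii) $\overline R_n\le\log(1/\delta)+6\tau+2d\log5$.*

*Proof.* (i) Put $A=\Sigma_0^{-1/2}\Sigma(\theta)\Sigma_0^{-1/2}\le I$. For $\theta'\in N$, let $x_i$ be the eigenvalues of $\Xi$. Since $\log(p_\theta/p_{\theta'})$ is quadratic in $Y$, its expectation is
$$\tfrac12\big\{-\log\det A+\log\det(I+\Xi)+{\rm Tr}[(I+\Xi)^{-1}A]-nr\big\}\le\frac\tau2+\frac12\sum_i\frac{x_i^2}{1+x_i}\le2\tau .$$
By Jensen's inequality, $\log q$ is at least $\log\delta$ plus the $\Pi$-average of $\log p_{\theta'}$ over $N$. This gives (i).

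(ii) For a given $\theta'$ put $\Xi_\Delta=\Sigma(\theta')^{-1/2}\Sigma(\Delta)\Sigma(\theta')^{-1/2}$, and define
$$M_{\theta'}(Y)=\sup\big\{p_{\theta'+\Delta}(Y):\ \|\Xi_\Delta\|\le\tfrac14,\ \|\Xi_\Delta\|_F^2\le2\tau\big\}.$$
If $\theta'\in N$, then $\Delta=\theta_0-\theta'$ satisfies these constraints, because $\Xi_\Delta$ has eigenvalues $-x_i/(1+x_i)$. Also $p_\theta\le e^{\tau/2}p_{\theta_0}$ everywhere. Hence
$$\sup_{\theta\in\mathcal K_\beta}p_\theta(Y)\le\delta^{-1}e^{\tau/2}\int M_{\theta'}(Y)\,\Pi(d\theta'). \tag{6}$$

Put $z=\Sigma(\theta')^{-1/2}Y$. The inequalities $(1+x)^{-1}\ge1-x$ and $\log(1+x)\ge x-x^2$, for $|x|\le\frac14$, give
$$\log(p_{\theta'+\Delta}/p_{\theta'})\le\tfrac12\big(z^{\rm T}\Xi_\Delta z-{\rm Tr}\,\Xi_\Delta\big)+\tau .$$
The permitted matrices $\Xi_\Delta$ form a symmetric convex body of dimension at most $2d$. In the norm which it defines, this body has a $\frac12$-net of at most $5^{2d}$ points. The supremum of a linear function over the body is at most twice its maximum over the net. For standard normal $z$ and each point $\Xi_\Delta$ of the net,
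$${\rm E}\exp\big(z^{\rm T}\Xi_\Delta z-{\rm Tr}\,\Xi_\Delta\big)\le\exp(2\|\Xi_\Delta\|_F^2)\le e^{4\tau}.$$
Thus $\int M_{\theta'}(Y)\,dY\le5^{2d}e^{5\tau}$. Integrating (6) over $Y$ proves (ii). $\Box$

## 4 The trend models

In this section and the Appendix, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $k$ and $\beta$.

### 4.1 Uncorrelated observables

For model (2) we have $\Sigma(\theta)=I_n\otimes W+T\otimes V$. Here $T=DD^{\rm T}$, and $D$ is the $n\times(n+k)$ matrix of $k$th differences. Let $\lambda_1\le\cdots\le\lambda_n$ be the eigenvalues of $T$. Rotating the time index by the eigenvectors of $T$ gives uncorrelated vectors $y_1,\ldots,y_n$ with
$${\rm Var}(y_j)=W+\lambda_jV .$$

**Lemma 2.** *We have $c(j/n)^{2k}\le\lambda_j\le C(j/n)^{2k}$. For every $w>0$,*
$$\sum_j\frac w{w+\lambda_j}\le\sum_j\log\Big(1+\frac w{\lambda_j}\Big)\le Cnw^{1/(2k)}. \tag{7}$$
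*For $\theta\in\mathcal K_\beta$, with $c_0=1/(2\cdot4^k\beta)$,*
$$W+\lambda_jV\ge c_0(W+\lambda_jI). \tag{8}$$

*Proof.* The matrix $T$ is a principal submatrix of a circulant of order $n+k$, whose $j$th smallest eigenvalue is $\{2\sin(\pi\lfloor j/2\rfloor/(n+k))\}^{2k}$. Interlacing gives the upper bound for all $j$, the lower bound for $j\ge2$, and $\lambda_n\le4^k$. Next, $D$ is a product of $k$ first difference matrices, each with least singular value at least $2/(n+k)$. This gives the lower bound for $j=1$.

Comparison with $\int_0^\infty\log(1+x^{-2k})\,dx<\infty$ gives (7). Finally, $\lambda_j\le4^k$ implies $W+\lambda_jV\ge\frac12W+\frac12 4^{-k}\lambda_j(W+V)$, which gives (8). $\Box$

### 4.2 A prior for the covariance matrices

Put $\varepsilon=r/n$. For $W>0$ with eigenvalues $w_1\ge\cdots\ge w_r$, define
$$\psi(W)=\prod_{j=1}^r\Big(\frac{w_j^{1/(2k)}}\varepsilon\Big)^{j/2},\qquad \mu(dW)=r^{d/2}(\det W)^{-(r+1)/2}\,dW .$$
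The measure $\mu$ is invariant under $W\mapsto AWA^{\rm T}$. Let $J_+$ and $J_-$ be the integrals of $\psi$ with respect to $\mu$ over the respective sets
$$\mathcal W_+=\{\tfrac12\varepsilon^{2k}I\le W\le4\beta I\},\qquad\mathcal W_-=\{\varepsilon^{2k}I\le W\le\tfrac13I\}.$$
Our prior $\Pi_n$ makes $W$ and $V$ independent. Under it, $W$ has density $\psi/J_+$ with respect to $\mu$ on $\mathcal W_+$, and $V$ is uniform on $\{0\le V\le2\beta I\}$.

Define
$$\kappa=\frac{r(r+1)}4+\max_{s\in\{0,\ldots,r\}}\Big\{\frac{s(s+1)}4+ks(r-s)\Big\}. \tag{9}$$
Let $\zeta=1$ if $4k-1$ divides $r+1$, and $\zeta=0$ otherwise. Put
$$\Lambda=\kappa\log(1/\varepsilon)+\zeta\log\log(1/\varepsilon).$$
The following integrals are evaluated in the Appendix.

**Lemma 3.** *(i) For $\eta>0$ depending only on $k$ and $\beta$, the set $\{\|Z\|\le\eta\}$ of symmetric matrices has volume $r^{-d/2}e^{O(r^2)}$.*

*(ii) For $S>0$, the integral $\int\det(W^{-1}S/r)^r\exp(-{\rm Tr}\,W^{-1}S)\,\mu(dW)$ over $W>0$ does not depend on $S$, and equals $e^{O(r^2)}$.*

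*(iii) If $\varepsilon\le\frac13$, then $\log J_++\frac d2\log(1/\varepsilon)\le\Lambda+Cr^2$. If $\varepsilon\le e^{-4}/3$, then $\log J_-+\frac d2\log(1/\varepsilon)\ge\Lambda-Cr^2$.*

### 4.3 The minimax regret

**Theorem 4.** *Consider the trend model of order $k$, with $\beta\ge2$. There is a constant $C$, depending only on $k$ and $\beta$, such that for all $r\ge1$ and $n\ge3r$,*
$$\Lambda-Cr^2\le\underline R_n\le\overline R_n\le\Lambda+Cr^2 .$$
*The normal mixture with prior $\Pi_n$ has expected regret at most $\Lambda+Cr^2$ under every distribution with mean zero and variance $\Sigma(\theta)$, $\theta\in\mathcal K_\beta$.*

*Proof of the upper bounds.* We check the hypotheses of Lemma 1 for $\Pi_n$. Given $\theta=(W,V)$, put $W_0=W+\varepsilon^{2k}I$ and $\theta_0=(W_0,V)$. Then $\Sigma_0\ge\Sigma(\theta)$, and by (8) and (7),
$$\log\det\Sigma_0-\log\det\Sigma(\theta)\le r\sum_j\log\Big(1+\frac{\varepsilon^{2k}}{c_0\lambda_j}\Big)\le Crn\varepsilon=Cr^2 .$$

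Work in an orthonormal eigenbasis of $W_0$, with eigenvalues $w_1\ge\cdots\ge w_r$. Put $s_b=w_b^{1/(2k)}$ and $\gamma_b=(\varepsilon/s_b)^{1/2}$, so that $\gamma_1\le\cdots\le\gamma_r\le1$. With $\eta=c_0/15$, let $N$ consist of the pairs
$$W'=W_0^{1/2}(I+\Omega)W_0^{1/2},\qquad V'=V+\varepsilon^{1/2}Z_2,\qquad \Omega_{ab}=\gamma_{\max(a,b)}(Z_1)_{ab},$$
for symmetric $Z_1,Z_2$ with $\|Z_1\|\le\eta$ and $0\le Z_2\le\eta I$. If $P_b$ projects onto the first $b$ coordinates, then
$$\Omega=\gamma_rZ_1-\sum_{b<r}(\gamma_{b+1}-\gamma_b)P_bZ_1P_b .$$
Hence $\|\Omega\|\le2\eta$.

After the rotation of Section 4.1, $\Xi$ is block diagonal. Inequality (8) also holds with $W_0$ in place of $W$. So the $j$th block has operator and Frobenius norms at most $c_0^{-1}$ times those of
$$(W_0+\lambda_jI)^{-1/2}\big\{W_0^{1/2}\Omega W_0^{1/2}+\lambda_j\varepsilon^{1/2}Z_2\big\}(W_0+\lambda_jI)^{-1/2}.$$
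It follows that $\|\Xi\|\le3\eta/c_0=\frac15$. By (7),
$$\|\Xi\|_F^2\le C\sum_{a,b}\Omega_{ab}^2\,ns_{\max(a,b)}+Cn\varepsilon\|Z_2\|_F^2=Cr\big(\|Z_1\|_F^2+\|Z_2\|_F^2\big)\le Cr^2 .$$

It remains to bound $\Pi_n(N)$. The permitted values of $V'$ have prior probability $\varepsilon^{d/2}(\eta/2\beta)^d$. Each $W'$ lies between $\frac12W_0$ and $\frac32W_0$, so $W'\in\mathcal W_+$ and $\psi(W')\ge e^{-Cr^2}\psi(W_0)$. The map $Z_1\mapsto\Omega$ has determinant $\prod_b\gamma_b^b=1/\psi(W_0)$. By invariance of $\mu$ and Lemma 3(i), the permitted values of $W'$ have $\mu$-measure at least $e^{-Cr^2}/\psi(W_0)$. Therefore
$$\Pi_n(N)\ge\varepsilon^{d/2}e^{-Cr^2}/J_+ .$$
Lemmas 1 and 3(iii) give both upper bounds.

*Proof of the lower bound.* Since $\underline R_n\ge0$ and $\kappa\le Cr^2$, we may assume that $\varepsilon$ is below any fixed positive constant. Let $W_0$ have density $\psi/J_-$ with respect to $\mu$ on $\mathcal W_-$. Independently, let $Z_1$ and $Z_2$ be independent and uniform on $\{\|Z\|\le\frac12\}$. Put
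$$W=W_0^{1/2}(I+Z_1)W_0^{1/2},\qquad V=I+Z_2 .$$
Then $\theta\in\mathcal K_\beta$. Given $(W_0,Z_1,Z_2)$, the $y_j$ are independent normal vectors, with variances between $\frac12(W_0+\lambda_jI)$ and $\frac32(W_0+\lambda_jI)$. By the chain rule,
$$\mathcal I(\theta;Y)=\mathcal I(W_0;Y)+\mathcal I(Z_1,Z_2;Y\mid W_0). \tag{10}$$

*The first term.* Put $S=\sum_{j\le r}y_jy_j^{\rm T}$. For $j\le r$ we have $\lambda_j\le C\varepsilon^{2k}$, so the conditional variance of $W_0^{-1/2}y_j$ lies between $\frac12I$ and $CI$. Hence ${\rm E}\,{\rm Tr}\,W_0^{-1}S\le Cr^2$.

The determinant of $W_0^{-1}S$ is the product of the squared distances of the vectors $W_0^{-1/2}y_j$ from the spans of their predecessors. Given the predecessors, the $j$th factor is stochastically at least $\frac12\chi^2_{r-j+1}$. Since ${\rm E}\log\chi^2_m\ge\log m-2$,
$${\rm E}\log\det(W_0^{-1}S/r)\ge\log(r!/r^r)-Cr\ge-C'r .$$
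Apply (4), with $g$ the normalised integrand of Lemma 3(ii). This gives
$$\mathcal I(W_0;Y)\ge\log J_--{\rm E}\log\psi(W_0)-Cr^2. \tag{11}$$

*The second term.* Fix $W_0$, and use its eigenbasis and the notation $w_b,s_b$ as above. By Lemma 2, there is a constant $c_1>0$ such that every $\lambda_j$ with $j\le c_1n$ is less than half of every $\lambda_j$ with $j>n/2$. Average $y_jy_j^{\rm T}$ over each of these two ranges. Divide the difference of the averages by the corresponding difference of the average $\lambda_j$. The result is an unbiased estimate $\hat V$ of $V$, whose entries have variance at most $C/n$.

For $a\le b$, put $n_b=\lceil ns_b\rceil\le n$ and
$$\hat W_{ab}=\frac1{n_b}\sum_{j\le n_b}\big(y_{ja}y_{jb}-\lambda_j\hat V_{ab}\big).$$
This is unbiased for $W_{ab}$. Since $ns_b\ge1$, every $\lambda_j$ in the sum is at most $Cw_b\le Cw_a$. The variance of $\hat W_{ab}$ is therefore at most
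$$Cw_aw_b/n_b+Cw_b^2/n\le C'w_aw_b/(ns_b).$$

We can thus estimate $(Z_1)_{ab}$ with mean squared error at most $C/(ns_b)$, and $(Z_2)_{ab}$ with mean squared error at most $C/n$. By Lemma 3(i), each $Z_i$ has entropy $-\frac d2\log r+O(r^2)$. Applying (5) and averaging over $W_0$,
$$\mathcal I(Z_1,Z_2;Y\mid W_0)\ge{\rm E}\sum_b\frac b2\log\frac{ns_b}r+\frac d2\log\frac nr-Cr^2. \tag{12}$$
The sum in (12) is $\log\psi(W_0)$, which cancels the corresponding term in (11). The result follows from (3), (10) and Lemma 3(iii). $\Box$

The prior depends on $n$, but this is easily removed. The hypotheses of Lemma 1 pass to initial segments of the series, because shortening the series replaces $A$ and $\Xi$ by compressions. We may therefore mix the priors for the horizons $3r2^i$, $i\ge0$, with weights proportional to $(i+1)^{-2}$. The bound on expected regret then holds for all $n\ge3r$, with an extra term $2\log\log(n/r)+O(r^2)$.

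### 4.4 Example

Formula (9) can be read as a count for a model with $s$ common trends. The entries of $V$, and the $s(s+1)/2$ variances and covariances of the trends, cost $\frac12\log n$ each. The $s(r-s)$ parameters specifying the span of the trends cost $k\log n$ each. The proof shows that no intermediate pattern of eigenvalues of $W$ gives a larger coefficient. The term in $\log\log$ appears when two adjacent values of $s$ tie.

For the locally constant model,
$$\kappa=\tfrac14r(r+1)+\tfrac12\big\lfloor\tfrac13r(2r+1)\big\rfloor\sim\tfrac7{12}r^2 .$$
This exceeds the regular value $r(r+1)/2$ exactly when $r\ge3$. For $k\ge2$ there is an excess whenever $r\ge2$. The sales model of Wilkinson and Goldstein has $r=6$ and $k=1$. Its 42 unknowns would suggest a coefficient of 21, whereas $\kappa=23.5$, with the maximum in (9) at four common trends. The lower bound used only matrices $V$ between $\frac12I$ and $\frac32I$, so the excess does not depend on degenerate observation noise.

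The choice of prior matters. Frühwirth-Schnatter and Wagner (2010) warn that inverse gamma priors keep state variances away from zero, and we can quantify the effect on forecasts. Take $k=1$ and any fixed proper prior under which $W$ is inverse Wishart. Suppose that the errors are normal, with true values $W=0$ and $V=I$. With $m=\lceil n^{2/3}\rceil$, the event
$$\mathcal A=\Big\{\sum_{j\le m}y_{j1}^2\le2m\lambda_m\Big\}$$
has true probability at least $\frac12$. Under any pair with $W_{11}\ge8\lambda_m$, it has probability at most $\Pr(\chi^2_m\le m/4)\le e^{-cm}$. Since $W_{11}$ is inverse gamma and $\lambda_m\le Cn^{-2/3}$, the remaining pairs have prior probability at most $\exp(-c'n^{2/3})$ for large $n$, where $c'>0$ depends on the prior. The expected regret is at least $\frac12\log\{1/q(\mathcal A)\}-\log2$. It therefore grows at least as fast as $n^{2/3}$.

## 5 General two-step invertible models

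### 5.1 The order of the regret

We return to model (1), with any real matrix $H$, and define
$$\rho=\min_{h\in\mathbb R}{\rm rank}(H-hI).$$
In this section $H$ is fixed and $n\to\infty$. The constants $c$ and $C$ may depend on $H$, $r$ and $\beta$, but not on $n$ or $\theta$.

**Theorem 5.** *(i) For every $\beta\ge2$,*
$$\limsup_{n\to\infty}\frac{\overline R_n}{\log n}\le(r+1)(4r+3\rho^2)\le8(r^2+r\rho^2).$$
*(ii) There are an integer $m$ with $\rho/2\le m\le r/2$, and a number $\beta_0$ depending on $H$, such that for $\beta\ge\beta_0$,*
$$\liminf_{n\to\infty}\frac{\underline R_n}{\log n}\ge\max\Big\{\frac{r(r+1)}4,\ \frac{(r-m)m(m+1)}2\Big\}\ge\frac{r^2+r\rho^2}{20}.$$

The two parts are proved in Sections 5.2 and 5.3.

### 5.2 The upper bound

For $\theta\in\mathcal K_\beta$, let $A_\theta$ be the sum of the $n$ diagonal $r\times r$ blocks of $\Sigma(\theta)^{-1}$.

**Lemma 6.** *We have $A_\theta\le Cn^{2\rho+4}I$. Moreover $v^{\rm T}A_\theta v\le Cn^4|v|^2$ for all $v$ in a subspace $\mathcal N_\theta$ of codimension at most $\rho$.*

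*Proof.* Put $Q=W+V$. Let $P_0$ be the spectral projection of $Q^{-1/2}VQ^{-1/2}$ for the interval $[\frac12,1]$, and put $P=Q^{1/2}P_0Q^{-1/2}$. Then $P^2=P$, $\|P\|\le\beta$, and
$$V\ge\tfrac12PQP^{\rm T},\qquad W\ge\tfrac12(I-P)Q(I-P)^{\rm T},\qquad PQ(I-P)^{\rm T}=0 .$$
If the vectors $\xi_t$ are uncorrelated with variance $Q$, then $\nu_t=P\xi_t$ and $u_t=(I-P)\xi_t$ are valid errors for (1). They give $Y_t=\xi_t-M\xi_{t-1}$, where $M=HP$. Hence
$$\Sigma(\theta)\ge(2\beta)^{-1}\mathcal D\mathcal D^{\rm T},$$
where $\mathcal D$ maps $(\xi_0,\ldots,\xi_n)$ to $(\xi_t-M\xi_{t-1})_{t=1}^n$.

Now $x^{\rm T}(\mathcal D\mathcal D^{\rm T})^{-1}x$ is the least value of $|\xi|^2$ subject to $\mathcal D\xi=x$. To bound $v^{\rm T}A_\theta v$, it therefore suffices to find, for each $t$, a small solution of
$$\xi_s-M\xi_{s-1}=\delta_{st}v,\qquad s=1,\ldots,n. \tag{13}$$

Suppose that $f(M)v=0$, where $f(z)=z\prod_{i=1}^l(z-z_i)$ has real coefficients, $l\le r+1$ and $|z_i|\le C$. Choose a radius $R\in[1,1+1/n]$ at distance at least $1/\{2(l+1)n\}$ from each $|z_i|$. Then $|f(z)|\ge cn^{-l}$ on the circle $|z|=R$. Write $f(z)I-f(M)=(zI-M)f^*(z)$, where $f^*$ is a matrix polynomial with bounded coefficients. Put
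$$\xi_s=\frac1{2\pi i}\oint_{|z|=R}z^{s-t}\,\frac{f^*(z)v}{f(z)}\,dz .$$
These vectors are real, and they satisfy (13) because $(zI-M)f^*(z)v=f(z)v$. Since $R^{n+1}\le C$, we have $|\xi_s|\le Cn^l|v|$. Summing the squares over $s$ and $t$ gives
$$v^{\rm T}A_\theta v\le Cn^{2l+2}|v|^2. \tag{14}$$

Choose $h$ with ${\rm rank}(H-hI)=\rho$. Since $MP=M$,
$$M(M-hI)=M(H-hI)P,$$
and this matrix has rank at most $\rho$. On its kernel $\mathcal N_\theta$ we may take $f(z)=z(z-h)$, so that $l=1$. Its range is invariant under $M$ and has dimension at most $\rho$. Multiplying $z(z-h)$ by the characteristic polynomial of $M$ on this range gives a polynomial which annihilates every $v$, with $l\le\rho+1$. Both claims follow from (14). $\Box$

*Proof of Theorem 5(i).* Let $\Delta=(\Delta_W,\Delta_V)$ have non-negative definite components. From (1),
$$0\le\Sigma(\Delta)\le I_n\otimes(\Delta_W+2\Delta_V+2H\Delta_VH^{\rm T}).$$
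Put $B_1=I+A_\theta$ and $B_2=I+2A_\theta+2H^{\rm T}A_\theta H$. Then
$${\rm Tr}\{\Sigma(\theta)^{-1}\Sigma(\Delta)\}\le{\rm Tr}(B_1\Delta_W)+{\rm Tr}(B_2\Delta_V).$$

Apply Lemma 1 with $\theta_0=\theta$, $\tau=1$, and $\Pi$ uniform on $\{0\le W\le2\beta I,\ 0\le V\le2\beta I\}$. Take
$$N=\big\{\theta+\Delta:\ 0\le\Delta_W\le B_1^{-1}/(10r),\ \ 0\le\Delta_V\le B_2^{-1}/(10r)\big\}.$$
On this set $\Xi\ge0$ and ${\rm Tr}\,\Xi\le\frac15$, so the norm conditions hold. Also
$$\Pi(N)=c\,(\det B_1\det B_2)^{-(r+1)/2}.$$

By Lemma 6, all eigenvalues of $B_1$ and $B_2$ are at most $Cn^{2\rho+4}$. All but $\rho$ of those of $B_1$ are at most $Cn^4$. The same is true of all but $2\rho$ of those of $B_2$, as we see by restricting to vectors $v$ with both $v$ and $Hv$ in $\mathcal N_\theta$. Thus
$$\log\det B_1+\log\det B_2\le(8r+6\rho^2)\log n+C,$$
and Lemma 1(ii) gives the result. $\Box$

### 5.3 The lower bound

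**Lemma 7.** *Let $m$ be the largest dimension of a subspace $\mathcal S\subseteq\mathbb R^r$ with $\dim(\mathcal S+H^{\rm T}\mathcal S)=2\dim\mathcal S$. Then $\rho/2\le m\le r/2$.*

*Proof.* The upper bound is immediate. If $r=2m$, then $\rho\le2m$. If $r=2m+1$, then $H$ has a real eigenvalue, and again $\rho\le2m$.

Suppose that $r\ge2m+2$. Take $\mathcal S$ of dimension $m$ as in the statement, and put $\mathcal T=\mathcal S+H^{\rm T}\mathcal S$. By maximality, each $v\notin\mathcal T$ satisfies $H^{\rm T}v\equiv h(v)v$ modulo $\mathcal T$, for some scalar $h(v)$. If $v$ and $v'$ are independent modulo $\mathcal T$, then considering $v+v'$ shows that $h(v)=h(v')$. Since $\mathbb R^r/\mathcal T$ has dimension at least two, $h$ is constant. The range of $H^{\rm T}-hI$ therefore lies in $\mathcal T$, so $\rho\le2m$. $\Box$

*Proof of Theorem 5(ii).* First take $V=0$, with $W$ uniform on $\{\|W-I\|\le\frac12\}$. The $Y_t$ are then independent $N(0,W)$ vectors given $W$. Applying (3) and (5) to their sample covariance gives $\underline R_n\ge\frac d2\log n-C$. This is the first term in the maximum. For the second term we may suppose that $m\ge1$.

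*A family of models.* Let $v_1^0,\ldots,v_m^0$ be a basis for a subspace $\mathcal S_0$ as in Lemma 7. For $b=(b_1,\ldots,b_m)$, with $b_j\in\mathcal S_0^\perp$ and $|b_j|\le\eta$, put $v_0=0$ and
$$v_j=v_j^0+b_j,\qquad a_j=v_j-H^{\rm T}(v_j+v_{j-1}),\qquad j=1,\ldots,m.$$
The $2m$ vectors $v_j,a_j$ are linearly independent when $b=0$. They remain so if $\eta$ is small enough, depending only on $H$.

Let $W_b$ be the orthogonal projection with kernel ${\rm span}\{v_j\}$, and let $V_b$ be the orthogonal projection with kernel ${\rm span}\{a_j\}$. The kernels meet only at zero, so $W_b+V_b>0$. By compactness, there is a $\beta_0\ge2$ such that $\theta_b=(W_b,V_b)\in\mathcal K_{\beta_0}$ for all $b$. Reducing $\eta$ if necessary, we may also assume that
$$|W_bu|\ge\tfrac12|u|\quad\text{for all }u\in\mathcal S_0^\perp\text{ and all }b. \tag{15}$$

*A contrast which separates them.* Let $\phi$ be a non-zero smooth function supported in $(0,1)$. Put $L=\lfloor n/\log^2n\rfloor$ and $g_t=\phi(t/L)$, and let $\partial$ be the forward difference. For a given $b$, consider the contrast $\sum_tx_t^{\rm T}Y_t$ with
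$$x_t=\sum_{j=1}^m(\partial^{j-1}g)_t\,v_j,$$
translated in time so that it involves only available observations. By (1), its variance under a pair $(W,V)$ is
$$\sum_tx_t^{\rm T}Wx_t+\sum_t(x_t-H^{\rm T}x_{t+1})^{\rm T}V(x_t-H^{\rm T}x_{t+1}).$$
Since $x_{t+1}=x_t+(\partial x)_t$,
$$x_t-H^{\rm T}x_{t+1}=\sum_{j=1}^m(\partial^{j-1}g)_t\,a_j-(\partial^mg)_t\,H^{\rm T}v_m .$$
Under $\theta_b$ only the last term contributes, so the variance is at most $CL^{1-2m}$.

Under another member $\theta_{b'}$ of the family, the variance is at least $\sum_t|W_{b'}x_t|^2$. As $L\to\infty$,
$$L^{i+j-1}\sum_t(\partial^ig)_t(\partial^jg)_t\to\int\phi^{(i)}\phi^{(j)},\qquad0\le i,j<m .$$
The limiting matrix is positive definite, because the derivatives of a non-zero function of compact support are linearly independent. Also $W_{b'}v_j=W_{b'}(b_j-b_j')$. By (15), for large $n$ the variance under $\theta_{b'}$ is at least
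$$c\sum_{j=1}^mL^{3-2j}|b_j-b_j'|^2=cL^{1-2m}\sum_{j=1}^mL^{2(m-j+1)}|b_j-b_j'|^2 .$$

Restrict each $b_j$ to a cubic grid in $\mathcal S_0^\perp$ with spacing $KL^{-(m-j+1)}$, where $K$ is a large constant. For distinct grid points $b$ and $b'$, the contrast built from $b$ then has variance at least 16 times larger under $\theta_{b'}$ than under $\theta_b$. The number $\mathcal M$ of grid points satisfies
$$\log\mathcal M=\tfrac12(r-m)m(m+1)\log L+O(1).$$

*Identifying the grid point.* We can place $\ell=\lfloor n/(L+m+1)\rfloor\sim\log^2n$ translates of the contrast in the series, with an unused time point between successive translates. Under normal errors they are independent and identically distributed. Two centred normal distributions with variance ratio at least 16 have Hellinger affinity at most $(8/17)^{1/2}$. Affinity cannot decrease when we pass to a statistic, so
$$\int(p_{\theta_b}p_{\theta_{b'}})^{1/2}\le2^{-\ell/2}.$$
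Maximum likelihood therefore recovers the grid point with error probability at most $\mathcal M2^{-\ell/2}$, which tends to zero. For the uniform prior on the grid, Fano's inequality gives $\mathcal I(\theta;Y)\ge(1-o(1))\log\mathcal M-\log2$. By (3), this proves the second term in the maximum.

Finally, the two terms are at least $r^2/4$ and $r\rho^2/16$ respectively. Their maximum is therefore at least $(r^2+r\rho^2)/20$. $\Box$

### 5.4 Example

Modify the sales model so that each brand has its own known damping factor. Then $F=I$, and $G=H$ is diagonal with distinct entries in $(0,1)$. Here $\rho=r-1$, which forces $m=\lfloor r/2\rfloor$. For $r\ge2$ and $\beta\ge\beta_0$, Theorem 5 gives
$$\liminf_{n\to\infty}\frac{\underline R_n}{\log n}\ge\frac{r^3}{16}.$$
The same bound holds for every $H$ with distinct eigenvalues, and so for almost every $H$. In particular, if a forecaster's expected excess log score at time $t$ is at most $a/t$, for all large $t$ and uniformly over the normal models in $\mathcal K_\beta$, then $a\ge r^3/16$. Regular theory would suggest $a=r(r+1)/2$.

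The dynamics in this example are known and stable. The extra cost arises because singular choices of $W$ and $V$ can create a unit root of high order in the moving average (1). Cubic growth already occurs when half of the brands share one damping factor and the other half share another, since then $\rho=r/2$.

## 6 Conclusions

The worst-case cost of not knowing the covariance matrices of a multivariate DLM is not determined by the number of their entries. For the trend models we have found the cost to within $O(r^2)$, together with a prior which attains it. To this accuracy nothing is lost by dropping normality, or even by dropping all probabilistic assumptions. For two-step invertible models with $F$ of rank $r$ and $\beta$ large, the parameter count gives the right order in $r$ exactly when $H$ is within rank $O(\sqrt r)$ of a scalar matrix.

The results have limits. They concern the logarithmic score, and we make no claim about the cost of computing the optimal forecasts. Theorem 5 fixes the coefficient of $\log n$ only up to constant factors, and its lower bound uses singular values of both $V$ and $W$. The exact coefficient for general $H$ remains open.

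## Appendix

### Matrix integrals for the trend models

We prove Lemma 3. Let $\Gamma_r(a)=\pi^{r(r-1)/4}\prod_{i=0}^{r-1}\Gamma(a-i/2)$. We use two classical formulae (Muirhead 1982, Chapters 2 and 3). For a non-negative function $f$ of the eigenvalues of $W>0$,
$$\int f\,dW=\frac{\pi^{r^2/2}}{\Gamma_r(r/2)}\int_{w_1>\cdots>w_r>0}f\prod_{i<j}(w_i-w_j)\,dw. \tag{16}$$
For $S>0$,
$$\int\det(W^{-1}S)^r\,e^{-{\rm Tr}\,W^{-1}S}(\det W)^{-(r+1)/2}\,dW=\Gamma_r(r). \tag{17}$$
Stirling's formula gives $\log\Gamma(x)=x\log r+O(r)$ for $\frac12\le x\le r$. Hence
$$\Gamma_r(r/2)=r^{d/2}e^{O(r^2)},\qquad\Gamma_r(r)=r^{r^2-d/2}e^{O(r^2)} .$$
Part (ii) now follows from (17).

Put $I_j=[e^{-j/r},e^{-(j-1/2)/r}]\subset[e^{-1},1]$. If $w_j\in I_j$ for every $j$, then
$$w_j/w_i\le e^{-(j-i)/(2r)}\qquad(i<j). \tag{18}$$
Whenever (18) holds,
$$\prod_{i<j}\Big(1-\frac{w_j}{w_i}\Big)\ge\prod_{i<j}\frac{j-i}{4r}\ge\Big(\frac{r!}{(4r)^r}\Big)^r\ge(4e)^{-r^2}. \tag{19}$$
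For part (i), translate and rescale the ball to $\{0\le Z\le I\}$, which changes its volume by a factor $e^{O(r^2)}$. With $f$ the indicator of this set, the integral on the right of (16) is at most 1. Restricting it to $w_j\in I_j$ and using (19) shows that it is at least $e^{-Cr^2}$. This proves (i).

For part (iii), put
$$\alpha_j=k(r+1)-(2k-\tfrac12)j,\qquad j=1,\ldots,r.$$
These numbers are decreasing multiples of $\frac12$, with $|\alpha_j|\le Cr$. One of them is zero exactly when $\zeta=1$. Also
$$\sum_{j\le s}\alpha_j=\frac{s(s+1)}4+ks(r-s),$$
which equals $d/2$ when $s=r$. Comparing with (9),
$$\kappa=d+\sum_j\max(-\alpha_j,0). \tag{20}$$
By (16),
$$J_\pm=e^{O(r^2)}\varepsilon^{-d/2}\int\prod_{i<j}\Big(1-\frac{w_j}{w_i}\Big)\prod_jw_j^{\alpha_j/(2k)}\,\frac{dw_j}{w_j}, \tag{21}$$
where the ordered eigenvalues range over the interval defining $\mathcal W_\pm$.

To bound $J_+$ from above, discard the first product and the ordering. The integral over $w_j$ is then at most $e^{Cr}$ if $\alpha_j>0$, at most $C\log(1/\varepsilon)$ if $\alpha_j=0$, and at most $e^{Cr}\varepsilon^{\alpha_j}$ if $\alpha_j<0$.

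To bound $J_-$ from below, restrict the integral to
$$w_j\in\tfrac13I_j\ \ (\alpha_j>0),\qquad w_j\in[e^2\varepsilon^{2k},\tfrac13e^{-2}]\ \ (\alpha_j=0),\qquad w_j\in e\,\varepsilon^{2k}I_j\ \ (\alpha_j<0).$$
For $\varepsilon\le e^{-4}/3$ these values lie in the range defining $\mathcal W_-$ and satisfy (18), so (19) applies. In the three cases the integral over $w_j$ is at least $e^{-Cr}$, $\log(1/\varepsilon)$ and $e^{-Cr}\varepsilon^{\alpha_j}$ respectively.

Substituting these bounds into (21), and using (20), proves (iii). $\Box$
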